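\documentclass[11pt]{article}
\usepackage{fullpage,lmodern,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ell}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hel}{\mathrm{hel}}

\begin{document}
\title{The Optimal Client Overhead of Private Norm Verification\\ and Robust Vector Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Servers that add up secret-shared vectors in $d$ dimensions can limit poisoning by checking that every vector has norm at most $1$. Talwar (2022) gave a differentially zero-knowledge check in which the client sends only its shares. It is guaranteed to reject only above a norm $\rho$ of order at least $1/\eps$, and he asked whether this gap can be reduced at similar cost. The later PINE protocol removes the gap, using about $\sqrt d$ extra field elements and either interaction with the client or the Fiat--Shamir heuristic.

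We determine the cost of a small gap when security is unconditional and the client speaks once. For $\rho=1+\eta$ and error $2^{-L}$, the client must send $\widetilde\Theta(\min\{L/\eta^2,\sqrt{dL}\})$ bits besides its shares, and in a wide range of parameters the answer is $\Theta(L/\eta^2)$. Our protocols are statistically zero knowledge even if all servers but one are malicious. Our lower bound needs only differential zero knowledge against honest-but-curious servers, and allows them unlimited communication. It rests on a dimension-free strengthening of the Gaussian inequality of Chakrabarti and Regev.
\end{abstract}

\section{Introduction}

In private federated learning, each client holds a vector of Euclidean norm at most $1$, and a few servers want the sum. A client can hide its vector by splitting it into additive shares, one for each server. The shares hide a huge vector equally well, so a single dishonest client can control the sum. The servers therefore need to test the norm of a vector that none of them may see.

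Talwar~\cite{Tal} showed that this can be done at no cost to the client, once zero knowledge is relaxed in the manner of $(\eps,\delta)$-differential privacy. The servers open a noisy random projection of the vector and measure its length. Because of the noise, rejection is guaranteed only above a norm $\rho$ equal to $1/\eps$ times polylogarithmic factors. A value of about $50$ is reported in~\cite{PINE} for error probability $0.01$. Talwar asked whether one can shrink or remove the gap and keep the efficiency of his protocol.

We answer this question in his trust model. Security is information-theoretic, the client sends one message to each server, the servers have shared random coins, and all but one of them may collude. Call the bits that the client sends in addition to its shares the \emph{overhead}. We show that for small $\eta\ge0$, the optimal overhead for gap $\rho=1+\eta$ and error $2^{-L}$ is
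\begin{equation}\label{eq:main}
 \min\Big\{\frac{L}{\eta^2},\ \sqrt{dL}\Big\}
\end{equation}
up to logarithmic factors. The number of servers is a constant throughout.

Our main protocol (Theorem~\ref{thm:upper}) has gap $1+\eta$ and overhead $O(L/\eta^2+L\log L)$. The extra bits depend on neither the input nor the dimension. Privacy against malicious servers costs a further $O((L+\log\log d)\log^2d)$ bits. The servers exchange about as many bits as the overhead. The check adds no $\eps$ to the privacy loss: with uniform shares it is statistically zero knowledge, and with Talwar's Gaussian shares the only $\eps$ is that of the shares. Thus any constant gap, such as $1.01$, costs overhead polylogarithmic in $d$, compared with $\sqrt d$ for the exact check of PINE~\cite{PINE}. A variant has no gap at all and attains the second term of~\eqref{eq:main}.

Our lower bound (Theorem~\ref{thm:lower}) says that every protocol needs a constant multiple of~\eqref{eq:main}, less $O(1+\eps)$. When $(L/d)^{1/4}\le\eta\le 1/\log d$ and $L\ge\log\log d$, the two bounds agree up to a constant factor, for honest-but-curious and malicious servers alike. In this range, relaxing statistical secrecy to differential secrecy with constant $\eps$ saves at most a constant factor of overhead. We also show that zero overhead forces $\rho+1=\Omega(1/(\eps+\delta))$ (Theorem~\ref{thm:zero}). So some overhead is necessary to remove the factor $1/\eps$ from Talwar's gap.

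The protocol has three parts. Each server compresses its share on its own to $O(L/\eta^2)$ bits, by a sketch that remains sound when arithmetic wraps around. The servers evaluate a small Boolean circuit on the sketches, using multiplication triples that the client supplies and they verify. Before opening the result, they audit one another against short fingerprints that also come from the client.

For the lower bound, we turn privacy into the statement that typical transcripts are large rectangles, however long they are. We then show that a rectangle cannot lose much Gaussian measure under correlation $-\theta$ unless it gains under correlation $\theta$. The loss in the exponent is quadratic in $\theta$, and this produces the factor $1/\eta^2$.

Our results are asymptotic, and we have not optimized constants or the dependence on the number of servers. For exact verification, a factor logarithmic in the modulus remains between the bounds.

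\section{Related Work}

Validity proofs for secret-shared data were introduced in PRIO~\cite{Prio}. Boneh et al.~\cite{BBCGI19} obtained proofs of length about $\sqrt d$ for a quadratic constraint, building on Aaronson and Wigderson~\cite{AW}. The closest work to ours after~\cite{Tal} is PINE, by Rothblum, Omri, Chen and Talwar~\cite{PINE}, which combines these proofs with a test for wraparound. Its statistical and differential versions use four and three messages with the client, and are made non-interactive by Fiat--Shamir. More rounds give shorter proofs, so our lower bound does not extend to interactive or computationally sound protocols. The recent ViSA system~\cite{ViSA} also uses Fiat--Shamir, with an honest majority of servers. Our exact variant follows the plan of PINE, with our sketch in place of its interactive wraparound test.

Sketching followed by secure computation was used for the Euclidean norm by Indyk and Woodruff~\cite{IW}, and Zhu et al.~\cite{Zhu} check norms in federated learning by proofs about random projections. Both rely on cryptographic assumptions. In ELSA~\cite{ELSA}, clients supply correlated randomness of size linear in $d$. Our sketch is a quantized, distributed form of the cosine estimators of~\cite{RR,KNW}. Auditing a semi-honest execution with sublinear correlated randomness is an idea of Boyle, Gilboa, Ishai and Nof~\cite{BGIN}. We implement it with the proof system of~\cite{GKR}, a fingerprint computed in advance as in~\cite{CTY}, and the commitments of~\cite{DIO,YSWW}.

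On the side of lower bounds, Boneh et al.~\cite{BBCGI23} rule out norm checks by arithmetic sketching, a restricted class of protocols. Merlin--Arthur bounds~\cite{Kla,GR} constrain the \emph{product} of proof length and communication, and give nothing when the servers may talk at length. We borrow from them the device of repeating the verification on a fixed proof. McGregor et al.~\cite{MMPRTV} connected two-party differential privacy to information cost, and Hadar et al.~\cite{HLPS} proved a quadratic information bound for detecting correlation without a prover. The comparison of correlations $\theta$, $0$ and $-\theta$ is due to Chakrabarti and Regev~\cite{CR}. We prove our version of it by the stochastic method of Bou\'e and Dupuis~\cite{BD}; see Lehec~\cite{Leh} for other uses of that method.

\section{Definitions}

Since we count bits, we use fixed precision. Fix integers $N\ge\sqrt d$ and $q\ge4N$. A vector $x\in\Z_q^d$ stands for $\bar x/N$, where $\bar x$ is its representative with entries in $(-q/2,q/2]$. Write $\|x\|=\|\bar x\|_2/N$ and $\Ell_r=\{x:\|x\|\le r\}$. Rounding towards zero maps the real unit ball into $\Ell_1$ with error at most $\sqrt d/N$. There are $S\ge2$ servers, or \emph{verifiers}, indexed by $[S]=\{0,\dots,S-1\}$. The client is also called the \emph{prover}. We write $\log$ for $\log_2$.

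\begin{definition}[Overhead]
In a protocol, the prover sends one message $(z_i,\Gamma_i)$ to each verifier $i$. For an honest prover with input $x$, the \emph{shares} $z_i\in\Z_q^d$ sum to $x$; their distribution is otherwise arbitrary. The \emph{help} strings $\Gamma_i$ have fixed lengths, whose total $h$ is the \emph{overhead}. The verifiers then receive public coins and interact over private channels, possibly using private coins. The \emph{transcript} consists of the public coins and all messages between verifiers. It ranges over a countable set and determines the verdict.
\end{definition}

\begin{definition}[Completeness and soundness]
A protocol is $(1-\beta)$-\emph{complete} if an honest prover with $x\in\Ell_1$ is accepted with probability at least $1-\beta$. It is $\beta$-\emph{sound} for $\Ell_\rho$ if any messages with $\sum_iz_i\notin\Ell_\rho$ are accepted with probability at most $\beta$.
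\end{definition}

Write $P\approx_{(\eps,\delta)}Q$ if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$.

\begin{definition}[Differential zero knowledge~\cite{Tal}]
A protocol is $(\eps,\delta)$-DZK if for every coalition $T\subsetneq[S]$ and every permitted strategy of $T$, there is a distribution $Q$ such that the view of $T$ is $\approx_{(\eps,\delta)}Q$ for all $x\in\Ell_1$.
\end{definition}

We do not give the verdict to the simulator. It is convenient to account for the shares separately.

\begin{definition}[Leakage]
A protocol has \emph{leakage} $\gamma$ if for every $T\subsetneq[S]$ and every permitted strategy there is a simulator such that, for any fixed shares $z$ of any $x\in\Ell_1$, its output on $(z_i)_{i\in T}$ is within total variation distance $\gamma$ of the view of $T$.
\end{definition}

By post-processing, if the shares of each coalition are $(\eps,\delta)$-close to a fixed distribution, then leakage $\gamma$ implies $(\eps,\delta+e^\eps\gamma)$-DZK. Uniform shares thus give $(0,\gamma)$-DZK, which is statistical zero knowledge. One may instead use the Gaussian shares of~\cite{Tal}, with each Gaussian rounded to the grid.

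\medskip\noindent\textbf{Attack models.}
As in~\cite{Tal}, completeness and soundness assume honest verifiers, and privacy is owed only to honest provers. \emph{Honest-but-curious} coalitions follow the protocol, while \emph{malicious} ones may use any strategy. The public coins are always random, as is the projection matrix in Talwar's theorem for arbitrary coalitions.

\section{Preliminaries}

We use two published results. The first is the proof system of Goldwasser, Kalai and Rothblum, in the multilinear form of~\cite[Section 4.6]{Tha}.

\begin{fact}[\cite{GKR,Tha}]\label{fact:gkr}
Let $\Phi$ be a layered arithmetic circuit of fan-in two over a finite field $\K$, with $D$ layers of width at most $2^s$ and input $\mu$. The claim $\Phi(\mu)=1$ has an interactive proof with perfect completeness and soundness error $O(Ds/|\K|)$, of the following form. One party sends $O(Ds)$ field elements $v_1,v_2,\dots$, and the other sends $O(Ds)$ independent uniform challenges $r=(r_1,r_2,\dots)$, in an order fixed by $D$ and $s$. The claim is accepted if and only if $O(Ds)$ polynomials of degree at most two, determined by $\Phi$ and $r$, vanish at $v=(v_0,v_1,\dots)$. Here $v_0$ is the value of the multilinear extension of $\mu$ at a point that depends only on $r$.
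\end{fact}

\begin{fact}[\cite{BD}]\label{fact:bd}
Let $B$ be a standard Brownian motion in $\R^n$, and let $F:\R^n\to\R$ be bounded and measurable. Then
\[
-\ln\E e^{-F(B_1)}=\inf_\alpha\E\Big[F\Big(B_1+\int_0^1\alpha_t\,dt\Big)+\frac12\int_0^1\|\alpha_t\|_2^2\,dt\Big],
\]
where $\alpha$ ranges over square-integrable processes progressively measurable in the filtration of $B$.
\end{fact}

The next lemma is the proof system of~\cite{AW,BBCGI19}, queried at several points.

\begin{lemma}[Verified sums]\label{lem:sum}
Let $c\ge2$ be a constant, $M\ge L\ge1$ integers, and $\F$ a prime field with $|\F|\ge(3cM)^2$. Let $\Psi$ be a polynomial of degree at most $c$ in at most $c$ variables, with $\Psi(0)=0$. Suppose the verifiers hold additive shares of arguments $y_1,\dots,y_M$ for $\Psi$. Using help and one round of messages, both of $O(\sqrt{M\log|\F|\,(L+\log|\F|)})$ bits, they either reject or obtain values $\sigma_i$, each linear in the help of verifier $i$, such that:
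\begin{enumerate}
\item With honest help they do not reject, and $\sum_i\sigma_i=\sum_g\Psi(y_g)$.
\item With any help, they reject or this equality holds, except with probability $2^{-L}$.
\item With honest help, the help of any $S-1$ verifiers is uniform. The message of the remaining verifier can be sampled exactly from their shares, their help and the coins.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R=\lceil2L/\log|\F|\rceil\le M$ and $m=\lceil\sqrt{MR}\rceil\le M$. Pad with zeros and arrange the arguments as $y_{j,u}$, with $j\le m$ and $u\le\lceil M/m\rceil$. The prover picks uniform vectors $Y_u$ of polynomials of degree less than $m+R$, subject to $Y_u(j)=y_{j,u}$ for $j=1,\dots,m$. The help consists of uniform additive shares of $Y_u(m+1),\dots,Y_u(m+R)$ and of the $c(m+R)$ coefficients of $P=\sum_u\Psi(Y_u)$. This is $O(\sqrt{MR})$ field elements.

The coins are $R$ independent uniform points $r\in\F\setminus\{1,\dots,m\}$. At each point, the verifiers announce their shares of $P(r)$ and of all $Y_u(r)$, which they compute by linearity. They reject unless $P(r)=\sum_u\Psi(Y_u(r))$. The value $\sigma_i$ is the share of $\sum_{j=1}^mP(j)$.

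Item 1 is immediate. Any help defines polynomials $Y_u$ and $P$. If $P\ne\sum_u\Psi(Y_u)$, all checks pass with probability at most $(2cM/(|\F|-M))^R\le|\F|^{-R/2}\le2^{-L}$, which gives item 2. For item 3, the values of the $Y_u$ at up to $R$ distinct points outside $\{1,\dots,m\}$ are jointly uniform, and independent of the help of $S-1$ verifiers. They determine the values $P(r)$, and the missing shares follow by subtraction.
\end{proof}

Our last tool lets a \emph{claimant} who holds a string $\mu$ convince an \emph{auditor} of a statement about $\mu$. Their keys are prepared by someone who knows $\mu$ but not the statement.

\begin{lemma}[Audits]\label{lem:audit}
Fix bounds $d^{O(1)}$ on the size and $O(\log d)$ on the depth of Boolean circuits. From an input string $\mu$ one can generate keys for a two-party protocol, with keys and communication of $O((L+\log\log d)\log^2d)$ bits, such that the following hold. The circuit $\Phi$ may be chosen by a dishonest party after it sees its key.
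\begin{enumerate}
\item If $\Phi(\mu)=1$ and both parties are honest, the auditor accepts.
\item The probability that $\Phi(\mu)=0$ and an honest auditor accepts is at most $2^{-L}/S$.
\item If $\Phi(\mu)=1$, the key of any auditor and the replies of the honest claimant can be simulated online without $\mu$, with error at most $2^{-L}/S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\K$ have characteristic two and size $\Theta(2^L\log^2d)$, with a large enough constant. Append the constants $0,1$ to $\mu$ and view $\Phi$ as a layered circuit over $\K$ with fixed $D,s=O(\log d)$. We use the notation of Fact~\ref{fact:gkr}.

The key generator picks the challenges $r$ and computes $v_0$. It picks uniform elements $\Delta,t_0,\alpha_0$, a uniform vector $\alpha$, a uniform pair $(t_j,u_j)$ for each $v_j$ with $j\ge1$, and a uniform pair $(t',u')$ for each test polynomial. The claimant gets $t_0,\alpha_0,\alpha$ and all pairs. The auditor gets $r$, $\Delta$, the tag $\alpha_0+\langle\alpha,r\rangle$, and the values $t_0+\Delta v_0$, $t_j+\Delta u_j$ and $t'+\Delta u'$.

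The parties run Fact~\ref{fact:gkr}. The auditor releases $r$ one element at a time, and the claimant sends $v_j-u_j$ in place of $v_j$. From these the auditor computes the vector $t+\Delta v$. It then sends the tag. The claimant aborts if the tag does not match the challenges, and otherwise computes $v_0$. For each test polynomial $Q$, with homogeneous parts $Q_2,Q_1,Q_0$, write
\[
E(X)=Q_2(t+Xv)+XQ_1(t+Xv)+X^2Q_0=E_0+E_1X+Q(v)X^2 .
\]
The claimant sends $e_0=E_0+t'$ and $e_1=E_1+u'$, for all tests at once. The auditor can compute $E(\Delta)$, and checks that $e_0+e_1\Delta=E(\Delta)+(t'+\Delta u')$. Item 1 follows.

The key of the claimant is independent of $(r,\Delta)$, and its messages define the $v_j$. So if $\Phi(\mu)=0$, some $Q(v)$ is nonzero except with probability $O(Ds/|\K|)$. The corresponding check is then a nontrivial quadratic equation in $\Delta$. Since $\Delta$ is independent of everything the claimant has seen, it passes with probability at most $2/|\K|$. This proves item 2.

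The key of the auditor is uniform, and given the key so are the messages $v_j-u_j$. The simulator aborts if the challenges or the tag differ from those in the key. The real claimant does the same except with probability $1/|\K|$, because $\alpha$ is independent of the auditor's view. If nothing was altered, each $e_1$ is uniform and $e_0$ is determined by the check. This proves item 3.
\end{proof}

\section{Warm-up: Sketching Shares with Few Bits}

We first set privacy aside. For a Gaussian vector $w$, the mean of $\cos\langle w,x\rangle$ is a decreasing function of the norm of $x$. Estimating it requires only a coarse approximation of the phase, to which each verifier can contribute a constant number of bits.

\begin{lemma}\label{lem:sketch}
Let $0<\eta\le1$ and $q\ge5N/\sqrt\eta$. There are maps $\varphi_0,\dots,\varphi_{S-1}$ from $\Z_q^d$ to bit strings, chosen by public coins, and a fixed Boolean circuit $C_\eta$ of size $O(L/\eta^2)$ with the following property. For all $z$ with sum $x$, the probability that $C_\eta(\varphi_0(z_0),\dots,\varphi_{S-1}(z_{S-1}))=1$ is at least $1-2^{-L}$ if $x\in\Ell_1$, and at most $2^{-L}$ if $x\notin\Ell_{1+\eta}$.
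\end{lemma}
\begin{proof}
Put $\omega=\pi N/q$, so that $\omega^2\le\eta/2$. Let $m=\lfloor\omega^{-2}\rfloor$ and $a=m\omega^2\in[1/2,1]$. Let $p$ be the power of two in $[2S,4S)$.

The coins of one trial are a vector $w\in\Z^d$ with entries $\mathrm{Bin}(2m,1/2)-m$, uniform $\xi_0,\dots,\xi_{S-1}\in[0,1)$ and a uniform $\nu\in[-1,1]$, all independent. Verifier $i$ computes the fractional part $\phi_i$ of $\langle w,z_i\rangle/q+\xi_i$, and outputs $y_i=\lfloor p\phi_i\rfloor$. The trial succeeds if
\[
\cos\Big(2\pi\sum_i\Big(\frac{y_i+1/2}{p}-\xi_i\Big)\Big)\ge\nu .
\]
Given the coins, success is a function of $\sum_iy_i\bmod p$. Verifier $0$ also outputs the $p$-bit table of this function, so that $O(1)$ fixed gates decide the trial.

Given $w$, the errors $e_i=\phi_i-(y_i+1/2)/p$ are independent and uniform on $[-\frac1{2p},\frac1{2p})$. The cosine above equals $\cos(2\pi(\langle w,x\rangle/q-\sum_ie_i))$. Taking characteristic functions, the success probability is $\frac12+\frac12\kappa\chi(x)$, where
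\[
\kappa=\Big(\frac{\sin(\pi/p)}{\pi/p}\Big)^S\ge1-\frac{S\pi^2}{6p^2}\ge\frac34,
\qquad
\chi(x)=\prod_{j=1}^d\cos^{2m}t_j,\qquad t_j=\frac{\pi\bar x_j}{q}.
\]
We have $|t_j|\le\pi/2$ and $\sum_jt_j^2=\omega^2\|x\|^2$. On this interval $\cos^2t\le e^{-t^2}$, so $\chi(x)\le e^{-a(1+2\eta)}$ for every $x\notin\Ell_{1+\eta}$. If $x\in\Ell_1$, then $t_j^2\le\eta/2$ and
$\cos^2t_j\ge1-t_j^2\ge e^{-t_j^2/(1-t_j^2)}\ge e^{-(1+\eta)t_j^2}$, so $\chi(x)\ge e^{-a(1+\eta)}$.

These two bounds differ by at least $a\eta e^{-3a}\ge\eta/21$. The corresponding success probabilities therefore differ by at least $\eta/56$. The circuit counts the successes in $k=O(L/\eta^2)$ independent trials, using $O(k)$ gates, and compares their frequency with the midpoint. Hoeffding's inequality completes the proof.
\end{proof}

There are finitely many possible tuples of maps, so the public coins may be taken to be discrete.

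\section{Zero Knowledge Proofs of Bounded Norm}

\begin{theorem}\label{thm:upper}
Let $0<\beta<1$ and $L=\lceil\log(4/\beta)\rceil$, and assume $L\le d$ and $\log q\le d$. For any way of choosing the shares, there are $(1-\beta)$-complete protocols with leakage $\beta$ against honest-but-curious coalitions, as follows.
\begin{enumerate}
\item[(a)] If $d^{-1/2}\le\eta\le1$ and $q\ge5N/\sqrt\eta$, the protocol is $\beta$-sound for $\Ell_{1+\eta}$ and has overhead $O(L/\eta^2+L\log L)$. The help is independent of the input.
\item[(b)] If $q\ge36\max\{N^2,d^2\}$ is prime, the protocol is $\beta$-sound for $\Ell_1$ and has overhead $O(\sqrt{d\log q\,(L+\log q)})$.
\end{enumerate}
With $O((L+\log\log d)\log^2d)$ more bits of help, which depend on the shares, both protocols have leakage $\beta$ against malicious coalitions. In every case the communication between verifiers, public coins aside, obeys the same bound as the overhead.
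\end{theorem}

The protocol appears in Figure~\ref{fig:protocol}. In case (a) its circuit $C$ is $C_\eta$. In case (b), $C$ takes the inputs of $C_1$ together with $\sigma_0,\dots,\sigma_{S-1}\in\Z_q$. It outputs $1$ if $C_1$ does and $\sum_i\sigma_i\bmod q$ lies in $\{0,\dots,N^2\}$. We write $C$ with AND, XOR and NOT gates, and let $M\ge L$ bound the number of AND gates. Then $M=O(L/\eta^2)$ in case (a), and $M=O(L+\log q)$ in case (b).

A \emph{triple} gives bits $a_i,b_i,c_i$ to each verifier $i$. It is \emph{valid} if $\bigoplus_ic_i=(\bigoplus_ia_i)(\bigoplus_ib_i)$. Let $\F$ be a prime field of size between $(9SM)^2$ and $2(9SM)^2$. Let $\Psi_{\rm bad}$ be the multilinear polynomial over $\F$ in $3S$ variables that is $0$ on valid triples and $1$ on invalid ones. A bit held by one verifier is regarded as additively shared, over $\F$ or over $\F_2$, with all other shares zero.

\begin{figure}[t]
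\centering
\fbox{\begin{minipage}{0.95\textwidth}
Steps marked [b] are for case (b) only. Steps marked [m] are for malicious coalitions only.

\medskip\textbf{Prover}, with shares $z_0,\dots,z_{S-1}$, sends the shares and the following help.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[P1.] $M$ independent, uniformly random valid triples.
\item[P2.] The help of Lemma~\ref{lem:sum} for $\Psi_{\rm bad}$ on these triples.
\item[P3.] [b] The help of Lemma~\ref{lem:sum} for $\Psi(y)=y^2$ on the coordinates of $x$, over $\F_q$.
\item[P4.] [m] Let $\mu_i$ be everything given so far to verifier $i$. For all $i\ne j$, fresh keys of Lemma~\ref{lem:audit} for $\mu_i$, with claimant $i$ and auditor $j$.
\end{enumerate}
\textbf{Verifiers.} A verifier that rejects, aborts or receives a malformed message announces rejection and stops.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[V1.] Receive the public coins. Verifier $i$ computes $\varphi_i(z_i)$.
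\item[V2.] Run Lemma~\ref{lem:sum} on the triples, open the sum, and reject unless it is $0$.
\item[V3.] [b] Run Lemma~\ref{lem:sum} on $x$. Keep the resulting $\sigma_i$ private.
\item[V4.] Evaluate $C$ on XOR shares~\cite{Bea}. XOR and NOT gates are local. At an AND gate with input shares $s_i,t_i$, take a fresh triple and announce $s_i\oplus a_i$ and $t_i\oplus b_i$. Let $e$ and $f$ be the respective XORs of the announced bits. The new share is $c_i\oplus eb_i\oplus fa_i$, to which verifier $0$ adds $ef$.
\item[V5.] [m] For all $i\ne j$, verifier $j$ audits the claim that the bits it received from $i$ in V4 are those prescribed by $\mu_i$, the coins and the opened values $e,f$.
\item[V6.] Announce the shares of the output wire, and accept if their XOR is $1$.
\end{enumerate}
\end{minipage}}
\caption{Protocol for norm verification.}\label{fig:protocol}
\end{figure}

We check that Lemma~\ref{lem:audit} applies in V5. With the coins fixed, each $y_i$ in Lemma~\ref{lem:sketch} is obtained by computing a linear form modulo $q$ and comparing it with $O(1)$ constants. Each $\sigma_i$ is also a linear form modulo $q$. Iterated addition, multiplication and division of integers have circuits of polynomial size and logarithmic depth~\cite{BCH}. With the opened values fixed as well, every bit that verifier $i$ announces in V4 is an $\F_2$-affine function of its inputs to $C$ and its triple bits. Since $M=O(d^2)$ and $\log q\le d$, the audited claim has a circuit of size $d^{O(1)}$ and depth $O(\log d)$.

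\begin{lemma}[Completeness]\label{lem:complete}
If all parties are honest and $x\in\Ell_1$, the verifiers accept with probability at least $1-2^{-L}$.
\end{lemma}
\begin{proof}
Steps V2, V3 and V5 always pass. Let $a,b,c$ be the bits shared by a valid triple. Then $(e\oplus a)(f\oplus b)=ef\oplus eb\oplus fa\oplus c$, so V4 evaluates $C$ correctly. In case (b), $\sum_i\sigma_i\bmod q=\|\bar x\|_2^2\le N^2$. Only the sketch can fail, and Lemma~\ref{lem:sketch} bounds this probability.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Suppose the verifiers are honest and $x=\sum_iz_i$ lies outside $\Ell_{1+\eta}$ in case (a), or outside $\Ell_1$ in case (b). Then they accept with probability at most $3\cdot2^{-L}$.
\end{lemma}
\begin{proof}
The prover's messages are independent of the coins. Except with probability $2\cdot2^{-L}$, the verifiers reject or the sums in V2 and V3 are correct. Assume the latter. The sum in V2 counts the invalid triples, and $|\F|>M$. So if V2 passes, all triples are valid and $C$ is evaluated correctly. The audits can only cause rejection.

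Lemma~\ref{lem:sketch} now settles case (a), and also case (b) when $\|x\|>2$. If $1<\|x\|\le2$ in case (b), then $N^2<\|\bar x\|_2^2\le4N^2<q$, so $C$ outputs $0$.
\end{proof}

We turn to privacy. Without V5, a malicious verifier could add a vector $y$ to its share and learn from the verdict whether $x+y$ is short. The audits prevent this.

\begin{lemma}[Zero knowledge]\label{lem:zk}
The protocol has leakage $3\cdot2^{-L}$ against malicious coalitions. Without P4 and V5, it has leakage $2^{-L}$ against honest-but-curious coalitions.
\end{lemma}
\begin{proof}
We may assume that $T$ contains every verifier except one, called $H$, since a larger coalition can run its extra members honestly. Fix shares $z$ of $x\in\Ell_1$. We change the execution in five steps.

\emph{1. Audits of $H$.} The claims made by $H$ are true. Replace the $S-1$ audits in which $H$ is the claimant, including the auditors' keys, by their simulations. This costs at most $2^{-L}$. These audits no longer use $\mu_H$.

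\emph{2. The last message.} For $i\in T$, let $o_i$ be the output share prescribed by $\mu_i$, the coins and the opened values recorded by $H$. If $H$ reaches V6, let it announce $1\oplus\bigoplus_{i\in T}o_i$. Except with probability $2^{-L}$, $H$ accepts no false claim in V5. In that event, if $H$ reaches V6, induction over the gates shows that all bits it received in V4 are those of an honest execution. Its true share is then $\bigoplus_{i\in T}o_i$ plus the true output of $C$. That output is $1$ except with probability $2^{-L}$. So this step costs at most $2\cdot2^{-L}$.

\emph{3. The triple check.} The help of $H$ from P2 is now used only in V2. By Lemma~\ref{lem:sum}, we can give $T$ uniform help and sample the message of $H$ from the data of $T$. The share of the sum that $H$ opens is minus the sum of the prescribed shares of $T$. The distribution is unchanged.

\emph{4. The evaluation.} The triple bits of $H$ are now used only in V4. At each AND gate, $a_H$ and $b_H$ are uniform and independent of the data of $T$ and of everything computed earlier. So the bits announced by $H$ may be replaced by fresh uniform bits. The triple bits of $T$ are themselves uniform.

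\emph{5. The sum of squares.} In case (b), $z_H$ and the help of $H$ from P3 are now used only in V3. Simulate that step exactly by Lemma~\ref{lem:sum}.

The keys for claimants $i\in T$ are generated honestly from $\mu_i$. The final experiment therefore uses only $(z_i)_{i\in T}$, and it is our simulator. For honest-but-curious coalitions, step 1 is omitted and step 2 costs $2^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
As $3\cdot2^{-L}\le\beta$, Lemmas~\ref{lem:complete}--\ref{lem:zk} leave only the costs. Steps P1, P2, V2, V4 and V6 use
\[
O\big(M+\sqrt{M\log M\,(L+\log M)}\big)
\]
bits. This is $O(M+L\log M)=O(M+L\log L)$, because $L\log(M/L)\le M$. That gives (a). In case (b) we have $M=O(L+\log q)=O(d)$ and $\log M=O(\log q)$. The displayed cost is then $O(\sqrt{d\log q\,(L+\log q)})$, which is also the cost of P3 and V3. Lemma~\ref{lem:audit} accounts for P4 and V5.
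\end{proof}

\section{Lower Bounds on the Overhead}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for every $S\ge2$. Let $0\le\eta\le1/72$, $5\le L\le d$ and $\delta\le e^{-2\eps}/100$. Suppose a protocol is $\frac34$-complete, $2^{-L}$-sound for $\Ell_{1+\eta}$, and $(\eps,\delta)$-DZK against honest-but-curious coalitions. Then its overhead satisfies
\[
h\ \ge\ c\min\{L/\eta^2,\sqrt{dL}\}-5\eps-7 .
\]
\end{theorem}

Write $\Pi(\tau\mid z,\Gamma)$ for the probability of transcript $\tau$ given the prover's messages. As in any communication protocol, it is a product of $S$ nonnegative factors, the $i$th depending only on $\tau,z_i,\Gamma_i$. Also, any $S-1$ verifiers together see the whole transcript, since each message has an endpoint among them.

\subsection{A Gaussian inequality}

Let $\E_\theta$ denote expectation over standard Gaussian vectors $U,V\in\R^n$ whose coordinate pairs are independent and have correlation $\theta$.

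\begin{lemma}\label{lem:gauss}
Let $f,g:\R^n\to[0,1]$ be measurable and put $m(\theta)=\E_\theta[f(U)g(V)]$. For $0\le\theta<1$,
\[
m(\theta)\,m(-\theta)\ \ge\ m(0)^{2(1+\theta^2)/(1-\theta^2)} .
\]
\end{lemma}

Chakrabarti and Regev~\cite{CR} bound the arithmetic mean of $m(\theta)$ and $m(-\theta)$, for $\theta=O(1/\sqrt n)$ and sets that are not too small. We need much larger $\theta$, and we need the product because one factor will be exponentially small.

\begin{proof}
By dominated convergence we may assume that $f$ and $g$ are bounded away from $0$. Then $F=-\ln f$ and $G=-\ln g$ are bounded and nonnegative. Fix $\xi>0$, and take drifts $\alpha$ and $\alpha'$ within $\xi$ of optimal for $F$ and $G$ in Fact~\ref{fact:bd}. We regard them as functionals of the Brownian path. Put
\[
\mathcal C=\E\Big[F\Big(B_1+\int_0^1\!\alpha_t\,dt\Big)+G\Big(B_1+\int_0^1\!\alpha'_t\,dt\Big)\Big],
\qquad
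\mathcal E=\frac12\E\int_0^1\big(\|\alpha_t\|_2^2+\|\alpha'_t\|_2^2\big)dt .
\]
Then $\mathcal C\ge0$ and $\mathcal C+\mathcal E\le-\ln m(0)+2\xi$.

For $|s|<1$, let $B,B''$ be independent Brownian motions, so that $B'=sB+\sqrt{1-s^2}\,B''$ is one as well. Apply Fact~\ref{fact:bd} in $\R^{2n}$ to $F(B_1)+G(B'_1)$. Give $B$ the drift $\alpha(B)$, and give $B''$ the drift $(\alpha'(B')-s\alpha(B))/\sqrt{1-s^2}$. This gives $B'$ the drift $\alpha'(B')$, so the terminal cost is still $\mathcal C$. Expanding the squared norm of the drift yields
\[
-\ln m(s)\le\mathcal C+\frac{\mathcal E-sK(s)}{1-s^2},
\qquad K(s)=\E\int_0^1\langle\alpha_t(B),\alpha'_t(B')\rangle\,dt .
\]
Let $\alpha^{(k)}$ and $\alpha'^{(k)}$ be the components of the drifts in the $k$th Wiener chaos. Mehler's formula gives $K(s)=\sum_{k\ge0}s^k\langle\alpha^{(k)},\alpha'^{(k)}\rangle$, with the inner product of $L^2$ over paths and time. The even terms cancel in $K(\theta)-K(-\theta)$. By Cauchy--Schwarz, $|K(\theta)-K(-\theta)|\le2\theta\|\alpha\|_{L^2}\|\alpha'\|_{L^2}\le2\theta\mathcal E$. Adding the bounds for $s=\pm\theta$,
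\[
-\ln\big(m(\theta)m(-\theta)\big)\le2\mathcal C+\frac{2(1+\theta^2)}{1-\theta^2}\,\mathcal E\le\frac{2(1+\theta^2)}{1-\theta^2}\big(-\ln m(0)+2\xi\big).
\]
Now let $\xi\to0$.
\end{proof}

\subsection{The trade-off between overhead and gap}

The prover chooses the distribution of the shares, so we cannot impose a hard distribution on them. We instead write the shares as a sharing of zero plus two short vectors. Privacy makes that sharing of zero, together with the transcript, almost independent of the short vectors.

\begin{lemma}\label{lem:dominate}
Under the privacy hypothesis of Theorem~\ref{thm:lower}, there is a distribution $Q$ on pairs $(w,\tau)$, with $w$ a sharing of zero, such that the following holds. Let $u\in\Ell_1$ and $u-v\in\Ell_1$. Run the protocol on $u-v$ and put $w=(z_0-u,z_1+v,z_2,\dots,z_{S-1})$. Then for every event $E$,
\[
\Pr[(w,\tau)\in E]\le e^{3\eps}Q(E)+0.03 .
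\]
\end{lemma}
\begin{proof}
Write $*$ for the entry that makes a tuple sum to zero. Then $w=(z_0-u,*,z_2,\dots)$, so $(w,\tau)$ is a function of $u$ and the view of $[S]\setminus\{1\}$. Two applications of DZK for this coalition compare the run on $u-v$ with the run on $u$. In the run on $u$, the same function equals $((*,z_1,z_2,\dots),\tau)$. This is a function of the view of $[S]\setminus\{0\}$ alone. Let $Q$ be its distribution on the simulated view of that coalition, and apply DZK once more. The additive error is $(1+e^\eps+e^{2\eps})\delta\le0.03$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
\theta=\max\{36\eta,\tfrac12(L/d)^{1/4}\}\le\tfrac12,\qquad \Lambda=L/\theta^2,\qquad A=2e^{3\eps},\qquad J=50A\,2^h .
\]
Then $\Lambda=\min\{L/(36\eta)^2,4\sqrt{dL}\}$ and $\theta^2d\ge\Lambda/16$. Also $6\le\log J\le h+5\eps+7$. It suffices to prove $\log J=\Omega(\Lambda)$. We may therefore assume that $\Lambda$, and with it $\theta^2d$, exceeds a large absolute constant.

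\medskip\noindent\emph{Step 1: the inputs.}
Let $\lambda=\lceil N\sqrt{2/d}\rceil$ and $b=N^2/\lambda^2$. Since $N\ge\sqrt d$, we have $d/8\le b\le d/2$ and $\lambda\le N$. Let $n=\lfloor2b/(1+\theta/5)\rfloor$, which lies in $[d/5,d]$. A vector with entries in $\{0,\pm\lambda\}$, of which $k$ are nonzero, has squared norm $k/b$. It lies in $\Ell_1$ if $k\le n(\frac12+\frac\theta{10})$. It lies outside $\Ell_{1+\eta}$ if $k\ge n(\frac12+\frac\theta5)$, because then
\[
k\ge b(1+\theta/6)-1>b(1+\theta/12)\ge b(1+\eta)^2 .
\]
From Gaussian $U,V\in\R^n$ define $u_j=\lambda\one[U_j>0]$ and $v_j=\lambda\one[V_j>0]$, and pad with zeros to length $d$. Under correlation $-\theta$, we have $u_j\ne v_j$ with probability $\frac12+\frac1\pi\arcsin\theta\ge\frac12+\frac{3\theta}{10}$. Put $\zeta=e^{-n\theta^2/50}\le0.01$. Hoeffding's inequality gives
\begin{equation}\label{eq:inputs}
\Pr\nolimits_0[u\notin\Ell_1\text{ or }u-v\notin\Ell_1]\le2\zeta,\qquad
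\Pr\nolimits_{-\theta}[u-v\in\Ell_{1+\eta}]\le\zeta .
\end{equation}

\medskip\noindent\emph{Step 2: typical transcripts are large rectangles.}
For a sharing $w$ of zero and a help string $\Gamma$, the product structure gives
\[
\Pi\big(\tau\mid(w_0+u,w_1-v,w_2,\dots),\Gamma\big)=f_\tau(u)g_\tau(v).
\]
We suppress the dependence of $f_\tau,g_\tau$ on $(w,\Gamma)$. Let $F_\tau=\E f_\tau(u)$ and $G_\tau=\E g_\tau(v)$. Then $\sum_\tau F_\tau G_\tau=1$.

Consider the following experiment. Draw $u,v$ with correlation $0$, and stop unless $u,u-v\in\Ell_1$. Otherwise run the protocol on $u-v$, and define $w$ as in Lemma~\ref{lem:dominate}. Let $p=p(w,\Gamma\mid u,v)$ be the probability of obtaining $(w,\Gamma)$, taken to be $0$ if we stopped. Call the outcome \emph{good} if $\tau$ accepts and
\begin{align*}
&\text{(i) } p\le A\,Q(w), &&\text{(ii) } p\,f_\tau(u)g_\tau(v)\le A\,Q(w,\tau), &&\text{(iii) } p\ge2^{-h}Q(w)/50,\\
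&\text{(iv) } F_\tau G_\tau\ge Q(\tau\mid w)/J, &&\text{(v) } f_\tau(u)\ge F_\tau/J, &&\text{(vi) } g_\tau(v)\ge G_\tau/J .
\end{align*}

Given $u,v$, let $P$ be the law of $(w,\tau)$ and let $E=\{P>AQ\}$. Lemma~\ref{lem:dominate} gives $P(E)\le P(E)/2+0.03$, so $P(E)\le0.06$. As $p\,f_\tau(u)g_\tau(v)\le P(w,\tau)$, condition (ii) fails with probability at most $0.06$. The same argument for the law of $w$ applies to (i). Summing over $(w,\Gamma)$ shows that (iii) fails with probability at most $0.02$.

For the other conditions, consider a second experiment. Draw $u$, $v$, $w\sim Q$ and a uniform $\Gamma$ independently, and then draw $\tau$ with probability $f_\tau(u)g_\tau(v)$. Given $(w,\Gamma)$, transcript $\tau$ has probability $F_\tau G_\tau$, so (iv) fails with probability at most $\sum_\tau Q(\tau\mid w)/J=1/J$. Condition (v) fails with probability $\sum_\tau G_\tau\E[f_\tau\one[f_\tau<F_\tau/J]]\le1/J$, and likewise (vi). An outcome satisfying (i) is at most $A2^h$ times as likely in the first experiment as in the second. So in the first, each of (iv)--(vi) fails while (i) holds with probability at most $A2^h/J=0.02$.

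Together with \eqref{eq:inputs} and completeness, the outcome is good with probability at least
\[
1-0.02-0.25-2(0.06)-4(0.02)>\tfrac12 .
\]
For a good outcome, (ii)--(iv) give $f_\tau(u)g_\tau(v)\le J\,Q(\tau\mid w)\le J^2F_\tau G_\tau$. With (v) and (vi), this yields $f_\tau(u)\le J^3F_\tau$ and $g_\tau(v)\le J^3G_\tau$.

\medskip\noindent\emph{Step 3: fixing the help.}
Truncate by setting $f'_\tau=f_\tau\one[f_\tau\le J^3F_\tau]$ and $g'_\tau=g_\tau\one[g_\tau\le J^3G_\tau]$. Define
\[
s_{w,\Gamma}(u,v)=\sum_{\tau\text{ accepting}}f'_\tau(u)g'_\tau(v).
\]
This is at most the probability of accepting certain shares of $u-v$ with help $\Gamma$. So it is at most $1$, and at most $2^{-L}$ when $u-v\notin\Ell_{1+\eta}$.

Let $Z=\log(1/\zeta)$ and $t=\lceil Z/L\rceil$. By Step 2, $\one[\text{(i)}]\,s_{w,\Gamma}(u,v)$ has mean at least $1/2$ in the first experiment, counting $0$ if we stopped. By Jensen's inequality, its $t$th power has mean at least $2^{-t}$. Using (i), we get $\sum_{w,\Gamma}A\,Q(w)\,\E_0[s_{w,\Gamma}^t]\ge2^{-t}$. The weights $A\,Q(w)$ sum to $A2^h<J$. Hence we can fix $(w,\Gamma)$ so that $s=s_{w,\Gamma}$ satisfies
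\begin{equation}\label{eq:three}
\E_0[s^t]\ge2^{-t}/J,\qquad \E_\theta[s^t]\le1,\qquad \E_{-\theta}[s^t]\le2^{-Lt}+\zeta\le2\zeta .
\end{equation}
The last bound uses \eqref{eq:inputs}.

\medskip\noindent\emph{Step 4: comparing the three correlations.}
Expand $s^t$ as a sum over tuples $\vec\tau=(\tau_1,\dots,\tau_t)$ of accepting transcripts. Each term is the product of $\prod_kf'_{\tau_k}(u)\le J^{3t}\prod_kF_{\tau_k}$ and $\prod_kg'_{\tau_k}(v)\le J^{3t}\prod_kG_{\tau_k}$. Let $m_{\vec\tau}(\cdot)$ be the mean of this term as a function of the correlation. Let $W_{\vec\tau}=J^{6t}\prod_kF_{\tau_k}G_{\tau_k}$, so that $\sum_{\vec\tau}W_{\vec\tau}\le J^{6t}$. Terms with $W_{\vec\tau}=0$ vanish. For the others, rescale both factors to $[0,1]$ and apply Lemma~\ref{lem:gauss}:
\[
m_{\vec\tau}(0)\le W_{\vec\tau}^{\,\kappa}\;m_{\vec\tau}(\theta)^{(1-\kappa)/2}\;m_{\vec\tau}(-\theta)^{(1-\kappa)/2},\qquad\kappa=\frac{2\theta^2}{1+\theta^2}.
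\]
Here $\kappa\le2\theta^2$ and $(1-\kappa)/2\ge0.3$. Sum over $\vec\tau$ by H\"older's inequality and use \eqref{eq:three}. This gives
\[
2^{-t}/J\le J^{12t\theta^2}(2\zeta)^{0.3},\qquad\text{that is,}\qquad 0.3(Z-1)\le t+(1+12t\theta^2)\log J .
\]
Now $t\le Z/5+1$ and $12t\theta^2\le12Z/\Lambda+3$. Since $\log J\ge6$, we obtain $0.1Z\le(5+12Z/\Lambda)\log J$. Thus $\log J=\Omega(\min\{Z,\Lambda\})$. Finally, $Z\ge\theta^2d/250\ge\Lambda/4000$.
\end{proof}

\subsection{Protocols without overhead}

When the prover sends only its shares, the gap must grow as the privacy improves.

\begin{theorem}\label{thm:zero}
Let $q>2(\rho+1)N$. Suppose a protocol with $h=0$ is $\frac34$-complete, $\frac14$-sound for $\Ell_\rho$, and $(\eps,\delta)$-DZK against honest-but-curious coalitions. Then $\rho+1\ge1/(128(\eps+\delta))$.
\end{theorem}
\begin{proof}
Put $\gamma=\eps+\delta$. The views of a coalition on any two valid inputs are within total variation distance $2\gamma$. Let $P$ be the law of $(z,\tau)$ on input $0$. Let $D_y$ be the map that adds $y$ to $z_0$ and subtracts $y$ from $z_1$. Take $x=(N,0,\dots,0)$, which has norm $1$.

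In a run on $x$, privacy against $[S]\setminus\{1\}$ shows that $(z_0,z_1-x,z_2,\dots;\tau)$ is within $2\gamma$ of $P$. Privacy against $[S]\setminus\{0\}$ shows the same for $(z_0-x,z_1,z_2,\dots;\tau)$. The first tuple is the image of the second under $D_x$, so $\TV(P,D_xP)\le4\gamma$. Let $j=\lfloor\rho\rfloor+1$ and $y=jx$, which lies outside $\Ell_\rho$. Then $\TV(P,D_yP)\le4j\gamma$. The marginals on $z$ are at least as close, so
\[
\E_{z\sim P}\,\TV\big(\Pi(\cdot\mid z),\Pi(\cdot\mid D_yz)\big)\le8j\gamma .
\]

Let $\hel$ be the Hellinger distance, normalized so that $\hel^2\le\TV\le\sqrt2\,\hel$. The Pythagorean lemma of~\cite{BJKS} states that transcript distributions of the form $\Pi_{ab}(\tau)=f_\tau(a)g_\tau(b)$ satisfy $\hel^2(\Pi_{ab},\Pi_{a'b})\le2\,\hel^2(\Pi_{ab},\Pi_{a'b'})$. With Jensen's inequality, it gives
\[
\E_{z\sim P}\,\TV\big(\Pi(\cdot\mid z),\Pi(\cdot\mid z_0+y,z_1,\dots,z_{S-1})\big)\le\sqrt{32j\gamma}.
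\]
Completeness and soundness make the left side at least $1/2$. Hence $j\ge1/(128\gamma)$.
\end{proof}

\section{Application to Robust Secure Aggregation}

Suppose that $n$ clients each send their messages from Figure~\ref{fig:protocol}. The servers then draw one set of public coins and verify every client. Each server adds up its shares of the accepted vectors and sends the result to server $0$, which outputs the total.

\begin{corollary}
Use either protocol of Theorem~\ref{thm:upper}, with audits. Let $\rho=1+\eta$ in case (a) and $\rho=1$ in case (b), and assume also that $q>2\rho nN$.
\begin{description}
\item[Correctness and robustness:] Suppose the servers are honest. With probability at least $1-n\beta$, all honest clients are accepted, all accepted vectors have norm at most $\rho$, and the output is their sum without wraparound. In this event no client contributes more than $\rho$ to the output.
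\item[Privacy:] Consider a malicious coalition of clients and $S-1$ servers. Its view can be simulated to within $n\beta$ from its shares of the honest inputs and the sum of the honest inputs that the remaining server accepts. With uniform shares, this sum alone suffices.
\end{description}
\end{corollary}
\begin{proof}
All client messages precede the coins, so the first claim is a union bound over Lemmas~\ref{lem:complete} and~\ref{lem:sound}. Every coordinate of the integer sum then has magnitude at most $\rho nN<q/2$.

The simulator of Lemma~\ref{lem:zk} works online and takes the public coins as given. We can therefore apply it to one honest client after another, at total cost $n\beta$. For corrupt clients, the simulator runs the honest server on the messages they sent. The partial sum of the honest server equals the sum of the accepted honest inputs, minus the coalition's shares of those inputs, plus the shares it received from accepted corrupt clients. The simulator knows all three.
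\end{proof}

As in~\cite{Tal}, the privacy of the sum itself is a separate matter. Each server can provide it by adding noise to its partial sum.

\end{document}
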